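# Twins, crowds or chance: an inverse theorem for statistical parity in graph representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric debiasing of graph neural networks equalizes group means, whereas statistical parity concerns thresholded predictions. We ask what a representation of $n$ nodes must look like if every linear readout has a small parity gap. Random groups give a gap of order at most $\sqrt{q/n}$ in dimension $q$, and we prove a converse. Suppose that the node vectors lie in the unit ball, the two groups have comparable size, and the gap is far below $\sqrt{k/n}$, where $k$ is an effective dimension. Then almost every node has a near-copy in the other group, is aligned with a crowd of nodes, or is close to zero. If no node is crowded, the groups are close in Wasserstein distance. This is a Cramér–Wold theorem with dimension-free constants, and its scale $\sqrt{k/n}$ is optimal. A second theorem, valid for all representations, determines up to a constant factor the largest rank compatible with a given gap. As an application, on large regular graphs of degree at least three and high girth, normalized degree-$T$ filters with bounded-rank fairness corrections retain a worst-case Wasserstein disparity of order at least $T^{-3/2}$.

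## 1 Introduction

Graph Neural Networks compute one vector per node and usually make decisions by thresholding a linear function of it. When the nodes are people, the acceptance rates of different demographic groups should be close, a requirement known as statistical parity. Pérez-Peralta et al. (2026) pursue this goal within Neural Sheaf Diffusion (Bodnar et al., 2022) by modifying the Laplacian so that diffusion dissipates the difference of the group means. They note that the discontinuity of the threshold separates this geometric metric from the parity of the predictions, and they treat the former as a proxy.

This leaves open what a debiasing method has to accomplish if parity is to hold whichever readout is trained afterwards. Two mechanisms are familiar. The first is *matching*: if each node has a twin in the other group with the same vector, all readouts are fair. The second is *chance*: if both groups are sampled from one distribution on $\mathbb R^q$, all linear readouts have gap $O(\sqrt{q/n})$. One might hope for a third mechanism, in which distinct individuals are arranged so that their contributions cancel in every direction. We show that, unless the nodes crowd together, such cancellation cannot improve on chance by more than a constant factor.

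**Contributions.** The results concern the final representation, so they apply to any architecture with a linear last layer.

- **An inverse theorem.** For vectors in the unit ball and groups of comparable size, a gap far below $\sqrt{k/n}$ forces almost every node to be twinned, crowded or near zero. Without crowded nodes, it forces a small Wasserstein distance between the groups (Theorem 1).
- **Optimality.** The scale is exact up to a constant, with no logarithmic loss, when $n$ is polynomial in the dimension (Proposition 1).
- **Exact twins.** With no assumption on the representation, we find the sharp relation between the gap and the rank of the unmatched part for equal groups. For arbitrary group sizes we determine the largest possible rank within a factor of 12 (Theorem 2).
- **A limit on geometric debiasing.** On large regular graphs of high girth, polynomial filters of a fixed Laplacian with bounded-rank corrections reduce the normalized worst-case disparity at most polynomially in their degree (Corollary 2).

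**Structure.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the two theorems, Section 5 applies them to random representations and graph diffusion, and Section 6 concludes. The proofs are in the appendices.

## 2 Related work

**Fairness.** Linear proxies for parity appear as training constraints (Zafar et al., 2017), in concept erasure (Belrose et al., 2023) and in graph propagation (Pérez-Peralta et al., 2026; Kariotakis and Konar, 2026). Lohaus et al. (2020) show that such relaxations can admit unfair classifiers. Optimal transport repair (Gordaliza et al., 2019) gives parity by matching the groups. Our results give conditions under which matching is also necessary.

**Cramér–Wold estimates.** A measure is determined by its one-dimensional projections. For measures on the unit ball of $\mathbb R^q$, Bobkov and Götze (2024) prove $W_1\le 18M^{2/(q+2)}$, where $M$ is the largest $W_1$ distance between projections. This is informative only when $M$ is exponentially small in $q$, a loss that is unavoidable for general measures (see also Niles-Weed and Shkrob, 2026). For $n$-point measures, Dym et al. (2025) compare sliced and ordinary $W_2$ distances with distortion about $n^2$. For uncrowded isotropic point sets, Theorem 1 needs only that $M$ be a small multiple of $n^{-1/2}$, which is the size of the sampling error (Boedihardjo, 2024).

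**Discrepancy.** In fixed dimension $q$, the worst-case halfspace discrepancy of $n$ points has order $n^{1/2-1/(2q)}$ (Alexander, 1990; Chazelle et al., 1995; Matoušek, 1995). The mean-square arguments behind the lower bound cannot give more than $\sqrt n$. We obtain $\sqrt{nq}$ for every balanced coloring of every separated, uncrowded, isotropic set.

**Origin of the methods.** Moving a random point along a gradient to gain a square-root advantage is an idea from Dinur et al. (2007) and Barak et al. (2015), who treat low-degree polynomials on the cube. Thresholds have unbounded degree, and our vectors have no coordinate structure. We handle this by differentiating repeatedly in a correlation parameter, using the identity of Price (1958). Comparing Gaussian mixtures through their moments is standard (see Wu and Yang, 2020), and we localize that comparison to remove its dependence on $n$. Theorem 2 is a short consequence of Hansen's (1965) extension of the Sylvester–Gallai theorem. Its first part parallels the bound of Poljak and Turzík (1986) for acyclic subgraphs.

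## 3 Background

**Fair classification.** A representation is a matrix $X\in\mathbb R^{n\times q}$ with rows $x_1,\dots,x_n$. A sensitive attribute $Z\in\{0,1\}^n$ splits the nodes into nonempty groups of sizes $n_0$ and $n_1$. Let $\alpha=\min(n_0,n_1)/n$, and let $\mu_0,\mu_1$ be the empirical distributions of the rows in the two groups. Put $\hat z_i=1/n_1$ if $Z_i=1$, put $\hat z_i=-1/n_0$ otherwise, and let $z=\hat z/\|\hat z\|$. The geometric fairness metric of the scores $X\theta$ is $|\langle z,X\theta\rangle|$.

We use the Wasserstein distance in its dual form: $W_1(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz functions $f$.

**Definition 1 (Worst-case gaps).** Let $\mu_a^\theta$ be the image of $\mu_a$ under $x\mapsto\langle x,\theta\rangle$. Define
$$
\Delta_{SP}(X)=\sup_{\theta,t}\Big|\sum_i\hat z_i\,\mathbf 1(\langle x_i,\theta\rangle\ge t)\Big|,
\qquad
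\Delta_W(X)=\sup_{\|\theta\|\le\sqrt q}W_1(\mu_0^\theta,\mu_1^\theta),
$$
and $\Delta_*=\min(\Delta_{SP},\Delta_W)$.

The first quantity is the largest statistical parity gap of a linear classifier. The second compares score distributions over weight vectors of mean square at most one, so it is stable under small perturbations of the scores. A lower bound on $\Delta_*$ applies to both.

**Dimension and crowding.** The next definition assumes that $X\ne0$ has been scaled so that $\|x_i\|\le1$ for all $i$.

**Definition 2.** For an integer $p\ge2$, the *crowding* of node $j$ and the *effective dimension* of $X$ are
$$
\kappa_p(j)=\sum_{i=1}^n|\langle x_i,x_j\rangle|^p,
\qquad
k=\min\Big\{n,\ q,\ \frac{n}{\max_j\kappa_2(j)}\Big\}.
$$

Since $\kappa_2(j)\le\|X\|^2$, the effective dimension is at least the stable rank $\|X\|_F^2/\|X\|^2$. It equals $q$ for isotropic unit rows, meaning $X^\top X=(n/q)I$.

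For large $p$, the crowding is a soft count of the nodes aligned with $j$, and so measures oversmoothing locally. It equals $n$ when all rows are the same unit vector. Section 5 shows that it stays bounded for polynomially many random vectors and for polynomial filters on regular graphs of high girth.

## 4 The structure of fair representations

Our main result describes the representations that are fairer than chance.

**Theorem 1 (Twins, crowds or chance).** For every integer $p\ge2$ and every $\eta\in(0,1)$ there are $c=c(p)>0$ and $C=C(p,\eta)$ with the following property. Let the rows of $X\neq0$ lie in the unit ball, let $K\ge1$ and $\delta\in(0,1]$, and suppose that
$$
\Delta_*(X)\le\delta\sqrt{k/n}.
$$

**(a)** Apart from at most $(2K/\alpha)^C\delta^c\,n$ nodes, every node $j$ satisfies one of the following:

- some node $i$ of the other group has $\|x_i-x_j\|\le\eta$;
- $\kappa_p(j)>K$;
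- $\|x_j\|<\eta$.

**(b)** If $\kappa_p(j)\le K$ for all $j$, then
$$
W_1(\mu_0,\mu_1)\le\eta+(2K/\alpha)^C\delta^c .
$$

The constants do not depend on $n$, $q$ or $k$. For equal groups, $W_1$ is the average length of an optimal perfect matching, so part (b) pairs the individuals one to one. It also bounds the difference of group means of every $1$-Lipschitz score, although the hypothesis mentions only linear ones.

To read the theorem as a lower bound, apply (b) with $\eta/3$ and take $\delta$ to be a large negative power of $2K/\alpha\ge4$.

**Corollary 1 (Chance is a floor).** Let the rows lie in the unit ball, with $\kappa_p(j)\le K$ for all $j$ and $W_1(\mu_0,\mu_1)\ge\eta$. Then, for some $C'=C'(p,\eta)$,
$$
\Delta_*(X)\ge(2K/\alpha)^{-C'}\sqrt{k/n}.
$$

The dependence on $K$ is polynomial. For fixed $p,\eta,\alpha$, crowds of size $(n/k)^{o(1)}$ therefore still leave a gap of at least $(k/n)^{1/2+o(1)}$.

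**Remark 1.** Acting alone, the penalty $\gamma zz^\top$ of Fair Vector Projection drives $X$ to $(I-zz^\top)X$. This translates the two groups until their means agree. If the result is uncrowded, Corollary 1 says that it can substantially beat chance only when the groups were already close to translates of each other.

At a smaller scale, exact twins appear without any assumption on norms or crowding. Call a point $x$ *unbalanced* if $\mu_0(\{x\})\ne\mu_1(\{x\})$. The *affine rank* of a set is the largest number of affinely independent points in it. Write $\|t\|_{\mathbb Z}$ for the distance from $t$ to the nearest integer.

**Theorem 2 (Exact twins).**

**(a)** If $n_0=n_1$ and the unbalanced points have affine rank $r$, then
$$\Delta_{SP}(X)\ge \frac r{2n}.$$
Equality is attained for every $r$ divisible by $4$ with $3r/2\le n$.

**(b)** For arbitrary group sizes and $\varepsilon>0$, let $R$ be the largest affine rank of the rows of a representation with $\Delta_{SP}\le\varepsilon$. Then $\Gamma/2\le R\le6\Gamma$, where
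$$
\Gamma=n\max_{1\le m\le n}\min\Big\{\frac1m,\ \frac{\varepsilon\,\alpha(1-\alpha)}{\|m\alpha\|_{\mathbb Z}}\Big\},
$$
$m$ ranges over integers, and division by zero gives $+\infty$.

The rank available to a fair model thus depends on the arithmetic of the group sizes. Equal groups allow rank $n/2$ at gap zero. If instead $m\|m\alpha\|_{\mathbb Z}$ is bounded below for $m<n$, as for consecutive Fibonacci sizes, the rank is $O(1+n\sqrt\varepsilon)$.

## 5 Applications

**Random representations.** The scale in Theorem 1 cannot be improved.

**Proposition 1.** There is an absolute constant $C$ such that the following holds. Fix $A\ge1$ and $p=\lfloor2A\rfloor+1$. For all large $q$ and all even $n\in[q,q^A]$ there is a representation with unit rows, pairwise distances at least $1$, $k\ge q/C$ and $\max_j\kappa_p(j)\le2$, for which:

- every split into equal groups has $\Delta_*\ge c_A\sqrt{q/n}$, with $c_A>0$ depending only on $A$;
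- some split into equal groups has $\Delta_{SP}\le C\sqrt{q/n}$ and $\Delta_W\le C\sqrt{q/n}$.

On such data, no assignment of individuals to two equal groups balances all halfspaces better, beyond a constant factor, than a random one.

**Graph diffusion.** Let $L$ be a fixed normalized graph Laplacian. The linear Euler schemes for the three methods of Pérez-Peralta et al. (2026) all send an input signal $\theta\in\mathbb R^n$ to $P(L+E)\theta$, with $P$ a polynomial. For Fair Vector Projection, $E$ has rank one. For Fair Spectral Projection, its rank is the number of selected frequencies. For the Fair Spectral Filter, $E=0$.

**Corollary 2.** Let $L$ be the normalized Laplacian of a $d$-regular graph with $d\ge3$ and girth greater than $4T+1$, where $T\ge1$. Let $P\ne0$ have degree at most $T$, scaled so that the rows of $P(L)$ have norm one. Let $E$ be symmetric of rank at most $r$. Suppose that $\alpha\ge\alpha_0>0$ and that $n$ is large enough in terms of $d,T,r,\alpha_0$.

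Then there is an input with $\|\theta\|\le\sqrt n$ for which the two group distributions of $P(L+E)\theta$ are at $W_1$ distance at least $c\,T^{-3/2}$, where $c>0$ depends only on $\alpha_0$.

The scaling gives white noise unit variance after the filter $P(L)$, so that shrinking the signal does not count as debiasing. The bound holds for every sensitive attribute, even when the geometric fairness metric vanishes on all inputs.

## 6 Conclusion

**Conclusions.** For uncrowded representations, parity of all linear readouts beyond the level of chance requires a matching between the groups. Below that level, linear readouts already control every Lipschitz score. Equalizing means does not in general produce such a matching.

**Limitations and future work.** The results concern the worst readout on a given set of nodes, and a particular trained classifier may be much fairer. The constants are not optimized. We do not know whether the crowding hypothesis can be removed at a logarithmic cost. The proof uses moments of degree about $\log K$ and loses a factor exponential in that degree. The analogous loss on the cube was removed in the recent proof of the Aaronson–Ambainis conjecture (Turturean, 2026), which suggests a direction for further work.

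## Impact statement

These results describe what an audit of all linear readouts can certify. They do not imply that statistical parity is the appropriate criterion in a given application, or that individuals should be merged to achieve it.

## Appendix A. Proofs of Section 4

We first show that a gap below chance forces the high moments of the two groups to agree locally. We then deduce both parts of Theorem 1, and finish with Theorem 2.

Until the proof of Theorem 2, assume the hypotheses of Theorem 1. Put
$$
G_{ij}=\langle x_i,x_j\rangle,\qquad B=n/k,\qquad U=\{j:\kappa_p(j)\le K\}.
$$
Then $|G_{ij}|\le1$ and $\sum_jG_{ij}^2\le B$. The weights satisfy
$$
\sum_i\hat z_i=0,\qquad \sum_i|\hat z_i|=2,\qquad \frac1n\le|\hat z_i|\le\frac1{\alpha n},\qquad \|\hat z\|^2\le\frac2{\alpha n}.
$$
Here $C\ge2$ denotes a constant that depends only on $p$ and may change from line to line.

Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^q$, and let $N$ be a standard Gaussian scalar. Write $\partial_x$ for the derivative in $g$ along $x$. The Wick power $H_m(x)$ is the polynomial in $g$ defined by
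$$e^{t\langle x,g\rangle-t^2\|x\|^2/2}=\sum_m t^mH_m(x)/m!.$$
For smooth $f$ with polynomially bounded derivatives, we use the standard identities
$$
\partial_yH_m(x)=m\langle x,y\rangle H_{m-1}(x),\qquad
\mathbb E[fH_m(x)]=\mathbb E[\partial_x^mf],\qquad
\mathbb E[H_m(x)H_m(y)]=m!\,\langle x,y\rangle^m. \tag{1}
$$
We also use hypercontractivity: $\|f\|_{L^p}\le(p-1)^{m/2}\|f\|_{L^2}$ for polynomials $f(g)$ of degree at most $m$ (Janson, 1997).

For a Schwartz function $\phi$ on $\mathbb R$, put
$$\|\phi\|_*=\max\{\|\phi'\|_{L^1},\|\phi'\|_\infty,\dots,\|\phi^{(2p)}\|_\infty\}.$$

**Lemma 1.** For every integer $s\ge2p+1$ and every Schwartz function $\phi$,
$$
S:=\sum_{j\in U}\Big|\sum_i\hat z_i\,G_{ij}^s\,\mathbb E\phi^{(s)}(\|x_i\|N)\Big|
\le C^s\sqrt{s!}\,\|\phi\|_*\,K^p\sqrt{\delta/\alpha}.
$$

*Proof.* We add a nonlinear function of $g$ to a Gaussian readout that has correlation $\lambda$ with $g$. The expected gap is small for every $\lambda$, so its $p$-th derivative is small somewhere. That derivative equals a multiple of $S/\sqrt B$ plus an error. Differentiating $p$ times is what makes the error carry the factor $1/\sqrt B$ as well.

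*Step 1: the readout.* Normalize $\|\phi\|_*=1$. Put $m=s-1\ge2p$ and $\tau=\sqrt\delta\le1$. Let $\sigma_j\in\{\pm1\}$ be the sign of the $j$-th inner sum in $S$. For $\lambda\in[\frac12,1]$ define
$$
v(g)=\frac1{\sqrt{B\,m!}}\sum_{j\in U}\sigma_jH_m(x_j)\,x_j,\qquad
Y=\lambda g+\sqrt{1-\lambda^2}\,g',
$$
$$
h(\lambda)=\mathbb E\sum_i\hat z_i\,\phi\big(\langle x_i,Y+\tau v(g)\rangle\big).
$$
For fixed $\theta$ we have
$$
\sum_i\hat z_i\phi(\langle x_i,\theta\rangle)=\int\phi'(t)\sum_i\hat z_i\mathbf 1(\langle x_i,\theta\rangle\ge t)\,dt .
$$
The absolute value of this expression is at most $\Delta_{SP}$. Since $\phi$ is $1$-Lipschitz, it is also at most $\Delta_W\|\theta\|/\sqrt q$. By (1),
$$\mathbb E\|v\|^2=B^{-1}\sum_{j,l\in U}\sigma_j\sigma_lG_{jl}^s\le Kk\le Kq,$$
and $\mathbb E\|Y\|\le\sqrt q$. Hence $|h|\le2\sqrt K\,\Delta_*$.

The mean value theorem for the $p$-th finite difference with step $1/(2p)$ gives $\lambda\in(\frac12,1)$ with
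$$
|h^{(p)}(\lambda)|\le2(4p)^p\sqrt K\,\delta/\sqrt B. \tag{2}
$$

*Step 2: moment bounds.* Let $V_i=\langle x_i,v\rangle$ and $V_i^{(a)}=\partial_{x_i}^aV_i$ for $0\le a\le p$. By (1),
$$
V_i^{(a)}=\frac{m!}{(m-a)!\sqrt{B\,m!}}\sum_{j\in U}\sigma_jG_{ij}^{a+1}H_{m-a}(x_j). \tag{3}
$$
Since $m-a\ge p$, the symmetric matrix $(G_{jl}^{m-a})_{j,l\in U}$ has absolute row sums at most $K$, and hence norm at most $K$. Put $M_i=B^{-1}\sum_{j\in U}G_{ij}^{2p+2}$. Then
$$
\mathbb E\big(V_i^{(a)}\big)^2\le m^aK\sum_{j\in U}\frac{G_{ij}^2}{B}\,G_{ij}^{2a}\le m^aK\,M_i^{a/p}. \tag{4}
$$
The last step is Hölder's inequality for the weights $G_{ij}^2/B$, whose sum is at most one.

Summing first over $i$ gives $\sum_iM_i\le nK/B$. By Cauchy–Schwarz,
$$
\sum_i|\hat z_i|\sqrt{M_i}\le\sqrt{2K/(\alpha B)}. \tag{5}
$$

*Step 3: the derivative.* For smooth $\Psi(y,g)$ with polynomially bounded derivatives, Gaussian integration by parts gives Price's identity
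$$\frac d{d\lambda}\mathbb E\Psi(Y,g)=\mathbb E\big[(\nabla_y\cdot\nabla_g\Psi)(Y,g)\big].$$
Apply it $p$ times to $\Psi=\phi(\langle x_i,y\rangle+\tau V_i(g))$. The resulting function is
$$\partial_{x_i}^p\big[\phi^{(p)}(\langle x_i,y\rangle+\tau V_i(g))\big],$$
with $y$ held fixed. By Faà di Bruno's formula,
$$
h^{(p)}(\lambda)=\sum_i\hat z_i\sum_\pi\tau^{|\pi|}\,
\mathbb E\Big[\phi^{(p+|\pi|)}\big(\langle x_i,Y\rangle+\tau V_i\big)\prod_{I\in\pi}V_i^{(|I|)}\Big],
$$
where $\pi$ runs over the set partitions of $\{1,\dots,p\}$.

The block sizes of $\pi$ add up to $p$. Hölder's inequality, hypercontractivity and (4) therefore give
$$
\mathbb E\prod_{I\in\pi}\big|V_i^{(|I|)}\big|\le p^{mp/2}m^{p/2}K^{p/2}\sqrt{M_i}.
$$
This bounds the terms with $|\pi|\ge2$, each of which carries a factor of at most $\tau^2$. In the term with one block, we drop $\tau V_i$ from the argument of $\phi^{(p+1)}$. The error is at most
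$$\tau^2\,\mathbb E|V_iV_i^{(p)}|\le\tau^2m^{p/2}K\sqrt{M_i}.$$
Summing over $i$ with (5),
$$
\Big|h^{(p)}(\lambda)-\tau\sum_i\hat z_i\,\mathbb E\big[\phi^{(p+1)}(\langle x_i,Y\rangle)V_i^{(p)}\big]\Big|
\le\frac{\tau^2C^sK^p}{\sqrt{\alpha B}}. \tag{6}
$$

*Step 4: the main term.* The second identity in (1), applied for fixed $g'$, gives
$$
\mathbb E\big[\phi^{(p+1)}(\langle x_i,Y\rangle)H_{m-p}(x_j)\big]=(\lambda G_{ij})^{m-p}\,\mathbb E\phi^{(s)}(\|x_i\|N).
$$
By (3) and the choice of the signs, the term subtracted in (6) equals
$$
\frac{\tau\,m!\,\lambda^{m-p}}{(m-p)!\sqrt{B\,m!}}\,S\ \ge\ \frac{\tau\,2^{-s}S}{\sqrt{B\,s!}}.
$$
Combining this with (2) and (6), the factor $1/\sqrt B$ cancels:
$$S\le C^s\sqrt{s!}\,K^p\alpha^{-1/2}(\delta/\tau+\tau).$$
Since $\tau=\sqrt\delta$, the lemma follows. ∎

The next lemma removes the test function.

**Lemma 2.** There is $c=c(p)>0$ such that, for all integers $s\ge2p+1$ and $l\ge0$,
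$$
\sum_{j\in U}\Big|\sum_i\hat z_i\,(1+\|x_i\|^2)^l\,G_{ij}^s\Big|\le C^{s+l}K^p\alpha^{-1}\delta^c. \tag{7}
$$

*Proof.* We apply Lemma 1 to derivatives of a Gaussian and take linear combinations.

Let $\chi(t)=e^{-t^2/2}=\mathbb Ee^{\mathrm itN}$. Differentiating under the expectation gives $\|\chi^{(a)}\|_\infty\le\mathbb E|N|^a\le\sqrt{a!}$ and
$$
\mathbb E\chi^{(2b)}(rN)=(-1)^b(2b-1)!!\,(1+r^2)^{-b-1/2}.
$$
Up to sign, $\chi^{(a)}$ is $\chi$ times the $a$-th Hermite polynomial, so $\|\chi^{(a)}\|_{L^1}\le\sqrt{2\pi\,a!}$.

For an integer $b\ge s$, take $\phi=\chi^{(2b-s)}$. Then
$$\sqrt{s!}\,\|\phi\|_*\le3\sqrt{(2b+2p)!}\le C^b\,b!\le C^b(2b-1)!!.$$
With $u_i=(1+\|x_i\|^2)^{-1}\in[\frac12,1]$, Lemma 1 yields
$$
\sum_{j\in U}\Big|\sum_i\hat z_i\,u_i^{b+1/2}G_{ij}^s\Big|\le C^bK^p\sqrt{\delta/\alpha}\qquad(b\ge s). \tag{8}
$$

Put $w=s+l$. The binomial series gives
$$
u^{-l}=u^{s+1/2}\sum_{a\ge0}c_a(1-u)^a,\qquad
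0\le c_a=\binom{w+a-1/2}{a}\le\binom{w+a}a .
$$
The part of the series with $a\le M$ is a polynomial in $u$ of degree $M$. The absolute values of its coefficients sum to at most $2^{w+1}4^M$, and (8) applies to each monomial. For $u\in[\frac12,1]$, the remainder is at most
$$
(2/3)^M\sum_a\binom{w+a}a(3/4)^a=(2/3)^M4^{w+1}.
$$
Also $\sum_{j\in U}\sum_i|\hat z_i||G_{ij}|^s\le K/\alpha$. The left side of (7) is therefore at most
$$C^wK^p\alpha^{-1}\big(C^M\sqrt\delta+(2/3)^M\big).$$
Take $M=\lfloor\log(1/\delta)/(4\log C)\rfloor$. ∎

For the next two proofs, fix the even integer $t=2p+2$.

**Proof of Theorem 1(a).** We test the signed weights against a nonnegative kernel concentrated near $x_j$. For an integer $M\ge1$, let
$$
F_j=\sum_i\hat z_i\,G_{ij}^t\Big(1-\frac{\|x_i-x_j\|^2}4\Big)^M .
$$
The expression in parentheses equals
$$\tfrac14(5-\|x_j\|^2)-\tfrac14(1+\|x_i\|^2)+\tfrac12G_{ij}.$$
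Expand its $M$-th power, bound the first coefficient by $5/4$, and apply Lemma 2 to each term. This gives
$$
\sum_{j\in U}|F_j|\le2^MC^{t+M}K^p\alpha^{-1}\delta^c. \tag{9}
$$

Suppose that $j$ satisfies none of the three alternatives, so that in particular $j\in U$. The terms of $F_j$ from the group of $j$ all have the same sign, and the term $i=j$ has size at least $\eta^{2t}/n$. The other group contributes at most $Ke^{-M\eta^2/4}/(\alpha n)$. Choosing
$$M=\big\lceil4\eta^{-2}\log\big(2K/(\alpha\eta^{2t})\big)\big\rceil$$
gives $|F_j|\ge\eta^{2t}/(2n)$. Since $M=O_{p,\eta}(\log(2K/\alpha))$, inequality (9) bounds the number of such nodes as claimed. ∎

**Proof of Theorem 1(b).** We approximate a Lipschitz function by adding Gaussian noise to a node and decoding it among its correlated neighbors. The approximation has an expansion in high moments, which Lemma 2 controls.

*Step 1: the decoder.* Put $\varepsilon=\eta/8$, and let $f$ be $1$-Lipschitz with $f(0)=0$. Replace $f$ by $\operatorname{sgn}(f)(|f|-2\varepsilon)_+$, which changes $\sum_i\hat z_if(x_i)$ by at most $4\varepsilon$. The new $f$ is $1$-Lipschitz, vanishes on the ball of radius $2\varepsilon$, and satisfies $|f(x_i)|\le1$.

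Let $c_j=f(x_j)/\|x_j\|^{2t}$, with $c_j=0$ when $f(x_j)=0$. Then $|c_j|\le\varepsilon^{-2t}$. Set
$$
\rho=\frac{\varepsilon^2}{4t},\qquad \omega=\frac{\varepsilon^{2t+1}}{2K},\qquad D=K\omega^{-p}.
$$
Call distinct nodes $j,l$ *linked* if $|G_{jl}|\ge\omega$. Each node has at most $D$ links.

For $\beta>0$, to be chosen below, and $y\in\mathbb R^q$, rank the nodes by
$$\Lambda_j(y)=\beta\langle x_j,y\rangle-\beta^2\|x_j\|^2/2,$$
breaking ties by index. Let $\psi_j(y)=1$ if $j$ outranks every node linked to it, and $\psi_j(y)=0$ otherwise. Define
$$
Q_i(y)=\sum_jc_j\,G_{ij}^t\,\psi_j(y).
$$

*Step 2: accuracy.* We claim that, for a suitable $\beta$,
$$
\big|\mathbb EQ_i(g+\beta x_i)-f(x_i)\big|\le2\varepsilon\qquad\text{for all }i. \tag{10}
$$
Fix $i$, and put $y=g+\beta x_i$ and $I=\{j:\|x_j-x_i\|\le\rho\}$. We have
$$\Lambda_l(y)-\Lambda_i(y)=\beta\langle x_l-x_i,g\rangle-\beta^2\|x_l-x_i\|^2/2.$$
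Hence, with probability at least $1-2D^2e^{-\beta^2\rho^2/8}$, node $i$ outranks every node outside $I$ that is within two links of $i$. On this event, split $Q_i(y)$ into three parts.

- Nodes outside $I$ that are linked to $i$ have $\psi_j=0$.
- Nodes outside $I$ that are not linked to $i$ contribute at most $\varepsilon^{-2t}\omega K=\varepsilon/2$ in absolute value.
- The nodes of $I$ contribute $f(x_i)$ up to an error of $\varepsilon/2$, as we now check.

If $\|x_i\|\le\varepsilon$, then $f(x_j)=0$ for all $j\in I$, including $j=i$, and there is no error.

Otherwise any $j,l\in I$ satisfy
$$G_{jl}\ge\|x_i\|^2-2\rho\|x_i\|-\rho^2\ge\varepsilon^2/2\ge\omega,$$
so the nodes of $I$ are pairwise linked. The top-ranked $j\in I$ ranks at least as high as $i$, so it also outranks its links outside $I$. It is therefore the unique node of $I$ with $\psi_j=1$, and it contributes $f(x_j)(G_{ij}/\|x_j\|^2)^t$. If $f(x_j)\ne0$, then
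$$\big|G_{ij}/\|x_j\|^2-1\big|\le\rho/(2\varepsilon)=\varepsilon/(8t).$$
Whether or not $f(x_j)$ vanishes, the contribution is within $\varepsilon/4+\rho\le\varepsilon/2$ of $f(x_i)$.

Thus $|Q_i(y)-f(x_i)|\le\varepsilon$ on the event. Off the event, the difference is at most $2K\varepsilon^{-2t}$. Choose $\beta$ so that
$$4K\varepsilon^{-2t}D^2e^{-\beta^2\rho^2/8}=\varepsilon.$$
This proves (10), with $\beta^2=O_{p,\eta}(\log 2K)$.

*Step 3: moments.* Shifting the Gaussian gives $\mathbb EQ_i(g+\beta x_i)=\mathbb E[e^{\Lambda_i(g)}Q_i(g)]$. Therefore
$$
\sum_i\hat z_i\,\mathbb EQ_i(g+\beta x_i)=\mathbb E\langle\mathcal A,\mathcal B\rangle,
$$
where
$$
\mathcal A=\sum_i\hat z_i\,e^{\Lambda_i(g)}x_i^{\otimes t},\qquad
\mathcal B=\sum_jc_j\,\psi_j(g)\,x_j^{\otimes t}.
$$
The crowding bound gives $\|\mathcal B\|^2\le nK\varepsilon^{-4t}$. Next, $\mathbb Ee^{\Lambda_i(g)+\Lambda_j(g)}=e^{\beta^2G_{ij}}$. Since $U$ contains every node, Lemma 2 gives
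$$
\mathbb E\|\mathcal A\|^2=\sum_{a\ge0}\frac{\beta^{2a}}{a!}\sum_j\hat z_j\sum_i\hat z_iG_{ij}^{t+a}
\le\frac{C^te^{C\beta^2}K^p\delta^c}{\alpha^2n}.
$$
When we apply Cauchy–Schwarz, the factors of $n$ cancel, and
$$|\mathbb E\langle\mathcal A,\mathcal B\rangle|\le(2K/\alpha)^{O_{p,\eta}(1)}\delta^{c/2}.$$
The replacement of $f$ and estimate (10) together cost at most $8\varepsilon=\eta$. Taking the supremum over $f$ and renaming $c$ completes the proof. ∎

For Theorem 2 we use the following consequence of Hansen's theorem, due to Bonnice and Edelstein (1967); see also Geelen and Kroeker (2022, Corollary 1.1).

> A finite subset of a real affine space with affine rank $r\ge1$ contains $\lceil r/2\rceil$ affinely independent points whose affine hull contains no other point of the set.

**Lemma 3.** Let $\nu(x)=\mu_1(\{x\})-\mu_0(\{x\})$, and let the unbalanced points have affine rank $r$. There is a set $I$ of at least $r/2$ unbalanced points with $\sum_{x\in I}|\nu(x)|\le2\Delta_{SP}$.

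*Proof.* We may assume $r\ge1$. Obtain $I$ by applying the quoted result to the unbalanced points. A generic affine function $f_0$ vanishing on $I$ is nonzero at every other unbalanced point. By affine independence, some affine function $f_1$ equals $\operatorname{sgn}\nu$ on $I$.

For small $\tau>0$, the classifiers $\mathbf 1(f_0+\tau f_1\ge0)$ and $\mathbf 1(f_0-\tau f_1\ge0)$ agree at the unbalanced points outside $I$. Balanced points contribute nothing to either signed gap. The two signed gaps therefore differ by exactly $\sum_{x\in I}|\nu(x)|$. ∎

**Proof of Theorem 2.** (a) For equal groups, each unbalanced point has $|\nu(x)|\ge2/n$, so Lemma 3 gives the bound.

For equality, let $r=4j$ and split $4j$ affinely independent points into $2j$ pairs. For $j$ of the pairs, put a node of group 1 at each endpoint and a node of group 0 at the midpoint. Reverse the groups for the other pairs. Place the remaining $n-6j$ nodes as exact twins. A halfspace has signed count $0$ or $1$ on each triple of the first kind, and $0$ or $-1$ on each triple of the second kind. Hence $\Delta_{SP}\le2j/n=r/(2n)$.

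(b) Put $b=\varepsilon\alpha(1-\alpha)n$. A point shared by $m$ nodes, of which $a$ belong to the smaller group, has
$$
|\nu(x)|=\frac{|a-m\alpha|}{\alpha(1-\alpha)n}. \tag{11}
$$
By the definition of $\Gamma$, each multiplicity $m$ satisfies $m\ge n/\Gamma$ or $\|m\alpha\|_{\mathbb Z}\ge b/\Gamma$. At most $\Gamma$ distinct rows are of the first kind, and these include all balanced rows. By Lemma 3 and (11), at most $2\Gamma$ points of $I$ are of the second kind. If there are $w$ distinct balanced rows, the affine rank is at most
$$w+2|I|\le w+2(\Gamma-w)+4\Gamma\le6\Gamma.$$

Conversely, let $m$ attain the maximum defining $\Gamma$, and let $a$ be an integer nearest to $m\alpha$. Then $a\le2m\alpha$ and $m-a\le2m(1-\alpha)$. Since $j=\lfloor\Gamma/2\rfloor\le n/(2m)$, we can form $j$ disjoint classes of $m$ nodes, each with $a$ nodes from the smaller group. The remaining nodes form one more nonempty class.

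Send these classes to $j+1\ge\Gamma/2$ affinely independent points. Any halfspace or its complement omits the last class, so (11) gives
$$\Delta_{SP}\le \frac{j\,\|m\alpha\|_{\mathbb Z}}{\alpha(1-\alpha)n}\le\varepsilon.\qquad∎$$

## Appendix B. Proofs of Section 5

**Proof of Proposition 1.** Draw the rows independently and uniformly from $\{\pm q^{-1/2}\}^q$.

By Hoeffding's inequality, $|G_{ij}|\le\sqrt{6\log n/q}$ for all $i\ne j$ with probability at least $1-1/n$. For large $q$, the pairwise distances are then at least $1$. Because $p>2A$, we also have
$$\kappa_p(j)\le1+n(6\log n/q)^{p/2}\le2.$$
The norm bound for matrices with independent subgaussian entries gives $\|X\|^2=O(n/q)$ with probability tending to one (Vershynin, 2018, Theorem 4.4.5). Hence $k=\Omega(q)$. On these events, Corollary 1 gives the lower bound for every equal split at once.

For a split fixed in advance, $\mu_0$ and $\mu_1$ are empirical measures of the same distribution. Halfspaces have VC dimension $q+1$, so $\mathbb E\Delta_{SP}=O(\sqrt{q/n})$ (Vershynin, 2018, Theorem 8.3.23). For any distribution on the unit ball, the expected largest $W_1$ distance between its unit projections and those of an $n$-sample is $O(n^{-1/2})$ (Boedihardjo, 2024). Hence $\mathbb E\Delta_W=O(\sqrt{q/n})$ too. By Markov's inequality, all the required events hold together with positive probability. ∎

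**Proof of Corollary 2.** We check the hypotheses of Corollary 1 for $X=P(L)$, and then restrict to inputs on which $E$ has no effect.

Balls of radius $2T$ are trees. The entries of $G=P(L)^2$ at distance $\ell\le2T$ therefore equal those on the infinite $d$-regular tree, and all other entries vanish. In particular all rows of $X$ have the same norm, which is nonzero because the spectrum of the tree is an interval.

On the tree, an entry at distance $\ell$ is an average of spherical functions against the spectral measure weighted by $P^2$. With our scaling, this weighted measure has mass one. The standard bound for spherical functions on the spectrum (Figà-Talamanca and Nebbia, 1991) gives
$$
|G_{ij}|\le\Big(1+\frac{d-2}d\,\ell\Big)(d-1)^{-\ell/2}.
$$
For $\ell\ge1$ the right side is at most $2\sqrt2/3$, so distinct rows are more than $1/3$ apart. At most $\frac32(d-1)^\ell$ nodes lie at distance $\ell$ from a given node. Hence
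$$
\kappa_2(j)\le\tfrac32(2T+1)^3,\qquad
\kappa_4(j)\le\tfrac32\sum_{\ell\ge0}(1+\ell)^42^{-\ell}=450 .
$$

Let $\Pi$ be the orthogonal projection onto the complement of $\sum_{a<T}L^a\operatorname{range}(E)$, a space of dimension at most $rT$. Then $EL^a\Pi=0$ for $a<T$, and so
$$P(L+E)\Pi=X\Pi.$$
The Gram matrix of $X\Pi$ is $G-R$, where $R=X(I-\Pi)X^\top\succeq0$. The norm $\|X\|^2=\|G\|$ is at most the size of a ball of radius $2T$. Hence $\operatorname{tr}R\le rT\|X\|^2\le D$ for some $D=D(d,T,r)\ge1$.

Form $X'$ from $X\Pi$ by setting to zero the rows with $R_{ii}>1/(1000D)$. There are at most $1000D^2$ of them. Every other row is within $1/31$ of the corresponding row of $X$, and satisfies $\sum_jR_{ij}^2\le R_{ii}\operatorname{tr}R\le1$. Thus $X'$ has
$$\kappa_2(j)\le5(2T+1)^3,\qquad \kappa_4(j)\le8\cdot451,$$
and each of its nonzero rows is at least $1/4$ from every other row.

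For large $n$, the two group distributions of $X'$ are therefore at $W_1$ distance at least $1/5$. Corollary 1, with $q=n$ and $p=4$, gives
$$\Delta_W(X')\ge c(\alpha_0)\,T^{-3/2}.$$
Restoring the zeroed rows changes $\Delta_W$ by at most $1000D^2/(\alpha_0\sqrt n)$, which is less than half of this bound for large $n$. If $\theta$ attains $\Delta_W(X\Pi)$, then $\Pi\theta$ is the required input. ∎
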